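# Imperfect Observations Can Remove the Fractional Part of the Prior Strength in the Imprecise Dirichlet Model, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $N$ perfect observations, the imprecise Dirichlet model with prior strength $s$ gives each category a predictive interval of width $s/(N+s)$, whatever the data are. Can $N$ imperfect observations give a narrower interval? The answer depends on whether $s$ is an integer. We show that the width is always at least $\lfloor s\rfloor/(N+s)$, and that the numerator $\lfloor s\rfloor$ is optimal for every $s$. In particular, for $s<1$, imperfect observations can beat perfect ones in precision by an arbitrarily large factor. We also show that the intervals obtained with two strengths are nested, for all emission matrices and datasets, exactly when the strengths differ by an integer.

**Keywords.** Imprecise Dirichlet model, emission matrix, degree of imprecision, prior strength, hidden observations.

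## 1 Introduction

Suppose that two observers study the same $N$ individuals from a categorical population. The first sees their true categories. The second sees only the output of an unreliable instrument with known error probabilities. Both use Walley's *imprecise Dirichlet model* (IDM) [9], with the same prior strength $s$, to predict the true category of the next individual. Which of them is more precise?

The first observer obtains intervals of width $s/(N+s)$ from every dataset. The second was studied by Piatti, Zaffalon and Trojani [6]. They proved that her intervals are vacuous if the emission matrix of the instrument has no zeros, and they determined which patterns of zeros move the endpoints away from 0 and 1. With Hutter [7], they extended the vacuity result to general near-ignorance sets of priors. These papers, the closest to ours, do not say how narrow a non-vacuous interval can be.

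Imprecision is commonly read as lack of information (see, for example, [2]). One therefore expects the second observer never to get below $s/(N+s)$. If she did, disclosing the true categories to her would widen her interval, whatever they turned out to be. This resembles dilation [4, 10], although it compares only the widths of the intervals. To our knowledge the question has not been considered before.

In Section 3 we confirm the expectation when $s$ is an integer, by proving the general lower bound $\lfloor s\rfloor/(N+s)$. In Section 4 we construct emission matrices and datasets for which the predictive probability depends on the prior in a prescribed way. In Section 5 we deduce that the bound is sharp, so that the expectation fails for every non-integer $s$. The same construction overturns a second familiar property of the IDM, that a larger $s$ gives more cautious predictions [1, 9]. Passing from $s=1$ to $s=2$ never raises a lower probability, but passing from $s=1$ to $s=2.5$ can.

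## 2 The Model

### 2.1 Predictive Probabilities

Let $\mathcal X=\{x_1,\dots,x_k\}$, $k\ge2$, be the set of *ideal* symbols, with chances $\theta$ in the unit simplex $\Theta$. We identify an event $A\subseteq\mathcal X$ with its set of indices. For a vector $v$ we write $v_A:=\sum_{j\in A}v_j$, $|v|:=\sum_jv_j$ and $\theta^v:=\prod_j\theta_j^{v_j}$. For $\alpha\in(0,\infty)^k$, the symbol $E_\alpha$ denotes expectation under the Dirichlet prior with density proportional to $\prod_j\theta_j^{\alpha_j-1}$.

Each ideal symbol is independently turned into one of $k'$ *actual* symbols. The *emission matrix* $\Lambda=(\lambda_{ij})$ gives the probability of the $i$-th actual symbol given $x_j$. Its columns sum to one and it has no zero row. The matrix is square in [6] and may be rectangular in [7]. Our bounds are sharp under both conventions (Remark 1).

An observed dataset $\mathbf o=(o_1,\dots,o_N)$ has likelihood

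$$L(\theta)=\prod_{l=1}^N\sum_{j=1}^k\lambda_{o_lj}\theta_j=\sum_{|\mathbf a|=N}L_{\mathbf a}\theta^{\mathbf a},\qquad L_{\mathbf a}\ge0,$$

where $\mathbf a$ is the vector of unobserved ideal counts. The posterior of $\theta$ is a mixture of Dirichlet distributions with parameters $\alpha+\mathbf a$ and weights

$$P_\alpha(\mathbf a\mid\mathbf o)\propto L_{\mathbf a}\prod_{j=1}^k\alpha_j(\alpha_j+1)\cdots(\alpha_j+a_j-1).\tag{1}$$

As in [6, Lemma 2], the probability that the next ideal symbol lies in $A$ is

$$P_\alpha(A\mid\mathbf o)=\frac{E_\alpha[\theta_AL]}{E_\alpha[L]}=\frac{\alpha_A+E_\alpha[a_A\mid\mathbf o]}{N+|\alpha|}.\tag{2}$$

**Definition 1.** The lower and upper probabilities $\underline P_s(A\mid\mathbf o)$ and $\overline P_s(A\mid\mathbf o)$ of the IDM with strength $s>0$ are the infimum and supremum of (2) over $|\alpha|=s$. Their difference $\Delta_s(A\mid\mathbf o)\ge0$ is the *imprecision*.

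### 2.2 Likelihoods and Emission Matrices

It will be convenient to construct likelihoods first and recover the matrix afterwards.

**Lemma 1.** *Let $L$ be a product of $N$ nonzero linear forms with nonnegative coefficients, among which $\theta_1,\dots,\theta_k$ all occur. Then $L$ is proportional to the likelihood of a dataset of length $N$ under an emission matrix of rank $k$. Either one of the following can be required in addition.*

1. *Every ideal symbol is reported correctly with probability as close to one as desired.*
2. *The relative frequencies in the dataset equal $\Lambda\theta^*$ for some $\theta^*$ in the interior of $\Theta$.*

*Proof.* Introduce an actual symbol for each distinct factor $\ell(\theta)=\sum_j\ell_j\theta_j$. Let the dataset contain it $n_\ell$ times, where $n_\ell$ is the multiplicity of $\ell$. It remains to scale the rows $(\ell_1,\dots,\ell_k)$ by positive numbers so that the columns sum to one. The rows of $\theta_1,\dots,\theta_k$ guarantee rank $k$.

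1. Call $x_j$ the symbol of the factor $\theta_j$. Multiply all other rows by a small positive number, and use the row of $x_j$ to complete column $j$.

2. Let $\theta^*$ maximize $L$ on $\Theta$. It is interior, since $L$ vanishes on the boundary. Lagrange's condition and homogeneity give $\sum_\ell n_\ell\ell_j/\ell(\theta^*)=N$ for every $j$. Multiply row $\ell$ by $n_\ell/(N\ell(\theta^*))$. □

**Remark 1.** A matrix with $k'>k$ can be made square by splitting $x_2$ into $k'-k+1$ categories with identical columns. By the aggregation property of Dirichlet distributions, this changes neither $\underline P_s(x_1\mid\mathbf o)$ nor $\overline P_s(x_1\mid\mathbf o)$, for any $s$.

## 3 The Imprecision That Cannot Be Removed

Fix $\Lambda$, $\mathbf o$ and an event $A\ne\emptyset,\mathcal X$. For a nonempty event $B$ and a real number $\tau\ge0$, put

$$Q_\alpha(B,\tau):=\frac{E_\alpha[\theta_A\,\theta_B^{\tau}L]}{E_\alpha[\theta_B^{\tau}L]}.$$

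For integer $\tau$, this is the predictive probability of $A$ after learning that $\tau$ further individuals belong to $B$. The next lemma is a form of the classical Pólya urn identity.

**Lemma 2.** *For an integer $m\ge0$, the number $Q_\alpha(B,m)$ is a convex combination of numbers $P_{\alpha+\mathbf c}(A\mid\mathbf o)$ with $\mathbf c\ge0$ and $|\mathbf c|=m$.*

*Proof.* Expand $\theta_B^m$ by the multinomial theorem. Then use $E_\alpha[\theta^{\mathbf c}F]=E_\alpha[\theta^{\mathbf c}]\,E_{\alpha+\mathbf c}[F]$, with $F=\theta_AL$ in the numerator and $F=L$ in the denominator. □

**Lemma 3.** *For every real $\tau\ge0$,*

$$Q_\alpha(A,\tau)-Q_\alpha(A^c,\tau)\ge\frac{\tau}{N+|\alpha|+\tau}.$$

*Proof.* The posterior density of $\theta_A$ has the form

$$\sum_{a=0}^Nw_a\,y^{\alpha_A+a-1}(1-y)^{\alpha_{A^c}+N-a-1},\qquad w_a\ge0.$$

Multiplying by $y^\tau$ or by $(1-y)^\tau$ and normalizing gives beta mixtures with respective weights

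$$\begin{aligned}\pi_a^+&\propto w_a\,\Gamma(\alpha_A+a+\tau)\,\Gamma(\alpha_{A^c}+N-a),\\ \pi_a^-&\propto w_a\,\Gamma(\alpha_A+a)\,\Gamma(\alpha_{A^c}+N-a+\tau).\end{aligned}$$

The difference in the statement is therefore

$$\frac{\tau+\sum_aa\pi_a^+-\sum_aa\pi_a^-}{N+|\alpha|+\tau}.$$

Since $\Gamma$ is log-convex, $\Gamma(x+\tau)/\Gamma(x)$ is nondecreasing in $x>0$. Hence $\pi_a^+/\pi_a^-$ is nondecreasing in $a$ on the common support, which implies $\sum_aa\pi_a^+\ge\sum_aa\pi_a^-$. □

**Theorem 1.** *For every $s>0$, every emission matrix, every dataset of length $N$ and every event $A\neq\emptyset,\mathcal X$,*

$$\Delta_s(A\mid\mathbf o)\ge\frac{\lfloor s\rfloor}{N+s}.$$

*If $k=2$, the numerator can be replaced by $s$.*

*Proof.* Let $m=\lfloor s\rfloor$ and $\tilde s>s$, and choose any $\alpha$ with $|\alpha|=\tilde s-m$. By Lemma 2, both $Q_\alpha(A,m)$ and $Q_\alpha(A^c,m)$ lie in the predictive interval of strength $\tilde s$. Lemma 3 gives $\Delta_{\tilde s}(A\mid\mathbf o)\ge m/(N+\tilde s)$.

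Scaling a prior parameter by $\tilde s/s$ multiplies each term on the right of (1) by a factor between 1 and $(\tilde s/s)^N$. The resulting change in (2) tends to zero as $\tilde s\downarrow s$, uniformly over the priors of strength $s$. Thus $\Delta_{\tilde s}\to\Delta_s$, and the bound follows.

If $k=2$, take $|\alpha|=\tilde s-s$ and $\tau=s$. Since $A$ and $A^c$ are singletons, $Q_\alpha(A,s)$ and $Q_\alpha(A^c,s)$ are themselves predictive probabilities under Dirichlet priors of strength $\tilde s$. The same argument applies. □

**Remark 2.** We used only that the coefficients $L_{\mathbf a}$ are nonnegative and not all zero. Theorem 1 therefore also covers the time-varying and random matrices of [6, Section 3.5], and errors that are dependent across individuals.

**Example 1.** Let $k=2$ and $s=1$. Let $\Lambda$ have rows $(\frac12,0)$, $(0,\frac34)$ and $(\frac12,\frac14)$, and observe each actual symbol once. Then $E_\alpha[a_1\mid\mathbf o]=1+(2+2\alpha_1)/(4+\alpha_1)$, and the interval for $x_1$ is $[0.375,\,0.7]$. Its width is $0.325$, against $0.25$ for three perfect observations.

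## 4 Mechanisms with Prescribed Predictive Probabilities

By (2), an interval can be narrower than $s/(N+s)$ only if the expected ideal count $E_\alpha[a_1\mid\mathbf o]$ compensates for changes in $\alpha_1$. The compensation must work for all priors at once. We obtain it in three steps. Throughout this section $S>0$ is fixed, and $\mathrm B$ denotes the beta function.

### 4.1 Periodic Functions as Beta Expectations

Let $D:=\{(b,c):b,c\ge0,\ b+c\le S\}$. For $f\in C[0,1]$ define a continuous function on $D$ by

$$I_f(b,c):=\frac{1}{\mathrm B(b+1,c+1)}\int_0^1f(y)\,y^b(1-y)^c\,dy.$$

The next proof follows the duality method familiar from the Müntz–Szász theorem [8, Chapter 15].

**Lemma 4.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous with period 1, and let $\varepsilon>0$. There is a function $f(y)=\sum_{l=0}^qf_le^{-ly}$ with real coefficients such that $|I_f(b,c)-\psi(b+c)|\le\varepsilon$ on $D$.*

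*Proof.* Polynomials in $e^{-y}$ are dense in $C[0,1]$, and $|I_f|\le\max|f|$. It thus suffices to show that $\psi(b+c)$ lies in the uniform closure of the subspace $\{I_f:f\in C[0,1]\}$. By the Hahn–Banach and Riesz theorems, we must show that a finite signed measure $\nu$ on $D$ that annihilates every $I_f$ also annihilates $\psi(b+c)$.

Given such a measure, define the entire function of two complex variables

$$F(z_1,z_2):=\int_D\frac{e^{bz_1+cz_2}}{\mathrm B(b+1,c+1)}\,d\nu(b,c).$$

By Fubini's theorem, the bounded continuous function $F(\log y,\log(1-y))$ on $(0,1)$ is orthogonal to every $f$. Hence it vanishes.

Let $n\in\mathbb Z$. Continue this identity analytically along a loop in $\mathbb C\setminus\{0,1\}$, based at $y\in(0,1)$, that winds $n$ times around both 0 and 1. Each logarithm gains $2\pi\mathrm in$, so

$$\int_De^{2\pi\mathrm in(b+c)}\,\frac{y^b(1-y)^c}{\mathrm B(b+1,c+1)}\,d\nu(b,c)=0,\qquad0<y<1.$$

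Integrating over $y$ gives $\int_De^{2\pi\mathrm in(b+c)}d\nu=0$. Since $\psi$ is a uniform limit of trigonometric polynomials, $\int_D\psi(b+c)\,d\nu=0$. □

### 4.2 Normal Factors in the Likelihood

Let $k\ge3$. Write $\beta:=(\alpha_2,\dots,\alpha_k)$, indexed so that $\beta_j=\alpha_j$. Put $u_j:=\theta_j/(1-\theta_1)$ for $j\ge2$, so that $u$ lies in a unit simplex $U$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

Given finitely many affine functions $e_j:U\to\mathbb R$ and real numbers $d_j$, $j\in J$, define

$$h:=\sum_{j\in J}(e_j^2+d_je_j),\qquad H(\beta):=\frac{\int_Uh(u)\,u^\beta\prod_{j\in J}\varphi(e_j(u))\,du}{\int_Uu^\beta\prod_{j\in J}\varphi(e_j(u))\,du}.\tag{3}$$

Up to a constant, every such function is approximately an expected ideal count.

**Lemma 5.** *Let $H$ be as in (3), $p\in(0,1)$ and $\varepsilon>0$. There are a product $L$ as in Lemma 1 and a constant $C$ such that, for all $\alpha$ with $|\alpha|\le S$,*

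$$\big|E_\alpha[a_1\mid\mathbf o]-C-H(\beta)\big|\le\varepsilon,\qquad\big|P_\alpha(x_1\mid\mathbf o)-p\big|\le\varepsilon.$$

*Proof.* Choose constants $K_j^\pm>\max_U|e_j|$ with $K_j^+-K_j^-=2d_j$. For a large integer $m$, put $\delta=(2m)^{-1/2}$ and $\rho_j^\pm=1-\delta K_j^\pm>0$. Define

$$G(\zeta,u):=\prod_{j\in J}\big[\rho_j^+\zeta+\delta(K_j^++e_j(u))\big]^m\big[\rho_j^-\zeta+\delta(K_j^--e_j(u))\big]^m.$$

Let $C_m:=m\sum_j(\rho_j^++\rho_j^-)$. Using $\rho_j^--\rho_j^+=2\delta d_j$ and $m\delta^2=\frac12$, we find

$$G(1,u)=\prod_j(1-\delta^2e_j^2)^m,\qquad\frac{\partial_\zeta G(1,u)}{G(1,u)}=C_m+\sum_j\frac{\frac12(\rho_j^++\rho_j^-)e_j^2+d_je_j}{1-\delta^2e_j^2}.$$

As $m\to\infty$, the product tends to $\prod_j\exp(-e_j^2/2)$ and the last sum tends to $h$, both uniformly on $U$. The limit of the product is bounded away from zero. We can therefore fix $m$ so that

$$\left|\frac{\int_U\partial_\zeta G(1,u)\,u^\beta du}{\int_UG(1,u)\,u^\beta du}-C_m-H(\beta)\right|\le\frac\varepsilon2\quad\text{for all }\beta.\tag{4}$$

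Write $G(\zeta,u)=\sum_{c=0}^R\zeta^cg_c(u)$, where $R=2m|J|$ and $g_c\ge0$. Put $r=(1-p)/p$. For a large integer $n$, let $n'=\lceil rn\rceil$ and

$$L(\theta):=\theta_1\cdots\theta_k\cdot\theta_1^n(1-\theta_1)^{n'}\cdot(1-\theta_1)^R\,G\Big(\frac{r\theta_1}{1-\theta_1},u\Big).$$

We have $1-\theta_1=\theta_2+\dots+\theta_k$. Also, $(1-\theta_1)$ times a positive affine function on $U$ is a linear form in $\theta_2,\dots,\theta_k$ with positive coefficients. Thus $L$ is a product of $N=k+n+n'+R$ forms as in Lemma 1.

Under the prior, $\theta_1$ is beta with parameters $(\alpha_1,|\beta|)$, and $u$ is independent of $\theta_1$ and Dirichlet with parameter $\beta$. The possible values of $a_1$ are $1+n+c$ for $0\le c\le R$. Their posterior probabilities are proportional to

$$W_c\int_Ug_c(u)\,u^\beta du,\qquad W_c:=r^c\,\mathrm B\big(\alpha_1+1+n+c,\ |\beta|+k-1+n'+R-c\big).$$

As $n\to\infty$,

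$$\frac{W_{c+1}}{W_c}=\frac{r(\alpha_1+1+n+c)}{|\beta|+k-2+n'+R-c}\longrightarrow1,$$

uniformly in $|\alpha|\le S$ and $0\le c<R$. Since $R$ is fixed, $E_\alpha[a_1\mid\mathbf o]-1-n$ converges uniformly to

$$\frac{\sum_cc\int_Ug_c\,u^\beta du}{\sum_c\int_Ug_c\,u^\beta du},$$

which is the quotient in (4). For large $n$ this proves the first inequality, with $C=1+n+C_m$. The second follows from (2), because $1\le a_1-n\le R+1$ and $n/N\to p$. □

### 4.3 Auxiliary Categories

The function $h$ in (3) is quadratic, while Lemma 4 requires a general sum of exponentials. We produce the exponentials by adding many rare categories, using the tail scaling familiar from the extremes of normal samples. The IDM may put prior weight on these categories too, so their effect has to be tracked.

**Lemma 6.** *Let $f(y)=\sum_{l=0}^qf_le^{-ly}$ and $\varepsilon>0$. There are $k\ge4$ and a function $H$ of the form (3) such that, for all $\beta\ge0$ with $|\beta|\le S$,*

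$$\Big|H(\beta)-\sum_{j=4}^k(\beta_j+1)-I_f(\beta_2,\beta_3)\Big|\le\varepsilon.$$

*Proof.* **1. A one-dimensional family.** For $b\in[0,S]$ and $z\ge1$, let $w$ have density $w^b\varphi(w-z)/Z(b,z)$ on $(0,\infty)$. Put $\mu(b,z):=E[w-z]$. Integration by parts and differentiation under the integral give

$$E[w(w-z)]=b+1,\qquad\mu(0,z)=\frac{\varphi(z)}{\Phi(z)},\qquad\partial_z\log Z=\mu,\tag{5}$$

and $\partial_b\mu=\operatorname{Cov}(w,\log w)$.

We claim that this covariance tends to zero as $z\to\infty$, uniformly in $b\in[0,S]$. The variable $v=w-z$ has density proportional to $(1+v/z)^b\varphi(v)$ on $(-z,\infty)$, with normalizing integral at least $\frac12$. Its density is therefore at most $2(1+|v|)^S\varphi(v)$, and at most $2\varphi(v)$ for $v<0$. In particular $E[v^2]\le c_S$, a constant depending only on $S$. Splitting the integral at $v=-z/2$ gives

$$E\big[\log^2(1+v/z)\big]\le\frac{4c_S}{z^2}+2z\,\varphi(z/2)\int_0^{1/2}\log^2x\,dx\longrightarrow0.$$

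Since $\operatorname{Cov}(w,\log w)=\operatorname{Cov}(v,\log(1+v/z))$, the claim follows from the Cauchy–Schwarz inequality. Hence there is a function $\omega$, with $\omega(T)\to0$ as $T\to\infty$, such that

$$|\mu(b,z)-\mu(0,z)|\le b\,\omega(T)\qquad(0\le b\le S,\ z\ge T).\tag{6}$$

**2. The construction.** Let $T\ge1$, $\kappa>0$ and $M=\lceil1/\varphi(T)\rceil$. Take $k=3+(q+1)M$, and divide $J=\{4,\dots,k\}$ into groups $J_0,\dots,J_q$ of size $M$. With $z_l(y):=T+ly/T$, define for $j\in J_l$

$$e_j(u):=u_j/\kappa-z_l(u_2),\qquad d_j:=T+f_l.$$

Use the coordinates $y=u_2$ and $w_j=u_j/\kappa$ for $j\in J$. In these coordinates $e_j=w_j-z_l(y)$ and $h$ do not depend on $\kappa$. The number $H(\beta)$ is the mean of $h$ under the density proportional to

$$y^{\beta_2}\Big(1-y-\kappa\sum_{j\in J}w_j\Big)^{\beta_3}\prod_{j\in J}w_j^{\beta_j}\varphi(e_j)$$

on the region $y>0$, $w_j>0$, $y+\kappa\sum_jw_j<1$. Extend this expression by zero to $(0,1)\times(0,\infty)^J$.

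Keep $T$ fixed and let $\kappa\to0$. At each point, the expression converges uniformly in $|\beta|\le S$ to

$$y^{\beta_2}(1-y)^{\beta_3}\prod_{j\in J}w_j^{\beta_j}\varphi(e_j).\tag{7}$$

It is dominated by $\prod_j(1+w_j)^S\varphi(e_j)$, which remains integrable after multiplication by $1+|h|$. The integral of (7) is positive and continuous in $\beta$, so it is bounded away from zero. By dominated convergence, $H(\beta)$ tends uniformly to the mean $H_T(\beta)$ of $h$ under the density proportional to (7).

**3. The limit $T\to\infty$.** Under (7) and given $y$, the variables $w_j$ are independent. Each belongs to the family of Step 1, with $b=\beta_j$ and $z=z_l(y)$ for $j\in J_l$. Put

$$F_l(y):=\sum_{j\in J_l}\mu(\beta_j,z_l(y)).$$

Because $\sum_j\beta_j\le S$, inequality (6) shows that $F_l(y)$ differs by at most $S\omega(T)$ from

$$M\,\frac{\varphi(z_l(y))}{\Phi(z_l(y))}=\frac{M\varphi(T)}{\Phi(z_l(y))}\exp\Big(-ly-\frac{l^2y^2}{2T^2}\Big).$$

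This error bound does not depend on the number of categories. Since $M\varphi(T)\to1$, we obtain

$$F_l(y)\longrightarrow e^{-ly},\quad\text{uniformly in }y\in[0,1]\text{ and }|\beta|\le S.\tag{8}$$

For $j\in J_l$ we have $e_j^2+d_je_j=w_je_j+(f_l-ly/T)e_j$. By (5) and (8),

$$E[h\mid y]-\sum_{j\in J}(\beta_j+1)=\sum_{l=0}^q\Big(f_l-\frac{ly}T\Big)F_l(y)\longrightarrow f(y),$$

with the same uniformity.

The marginal density of $y$ is proportional to

$$y^{\beta_2}(1-y)^{\beta_3}\prod_{l=0}^q\prod_{j\in J_l}Z(\beta_j,z_l(y)).$$

By (5), the logarithmic derivative of the double product in $y$ is $\sum_llF_l(y)/T$. It tends uniformly to zero by (8). So the ratio of the marginal density to the beta density with parameters $(\beta_2+1,\beta_3+1)$ tends uniformly to one. Consequently

$$H_T(\beta)-\sum_{j\in J}(\beta_j+1)-I_f(\beta_2,\beta_3)\longrightarrow0$$

uniformly in $|\beta|\le S$. Choose first $T$ large and then $\kappa$ small. □

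### 4.4 The Resulting Predictive Probabilities

**Theorem 2.** *Let $\chi:\mathbb R\to\mathbb R$ be continuous, with $\chi(x+1)=\chi(x)+1$ for all $x$. Let $S,\varepsilon>0$ and $p\in(0,1)$. There are $k\ge4$, an emission matrix, a dataset $\mathbf o$ of some length $N$, and a constant $C$ such that, for every Dirichlet prior with $|\alpha|\le S$,*

$$\Big|(N+|\alpha|)\,P_\alpha(x_1\mid\mathbf o)-\big(C+|\alpha|-\chi(\alpha_2+\alpha_3)\big)\Big|\le\varepsilon\tag{9}$$

*and $|P_\alpha(x_1\mid\mathbf o)-p|\le\varepsilon$. The matrix has rank $k$, and either additional property of Lemma 1 can be required.*

*Proof.* The function $\psi(x)=x-\chi(x)$ has period 1. Apply Lemmas 4, 6 and 5 in this order, each with tolerance $\varepsilon/3$, and then Lemma 1. For a suitable constant $C$, the count $E_\alpha[a_1\mid\mathbf o]$ is within $\varepsilon$ of

$$C+\psi(\alpha_2+\alpha_3)+\sum_{j\ge4}\alpha_j=C+|\alpha|-\alpha_1-\chi(\alpha_2+\alpha_3).$$

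Substituting in (2) gives (9). The second inequality is part of Lemma 5. □

## 5 The Case of Non-Integer Strength

For $\sigma\in[0,1)$ define

$$\chi_\sigma(x):=\lfloor x\rfloor+\frac{\max\{0,\ x-\lfloor x\rfloor-\sigma\}}{1-\sigma}.$$

This function is continuous and nondecreasing, and satisfies the hypothesis of Theorem 2. It equals $m$ on $[m,m+\sigma]$ for every integer $m$.

### 5.1 The Smallest Possible Imprecision

**Theorem 3.** *For every $s>0$,*

$$\inf\ (N+s)\,\Delta_s(x_1\mid\mathbf o)=\lfloor s\rfloor,$$

*where the infimum is over all $k\ge2$, all emission matrices and all datasets. It is unchanged if only square matrices are allowed.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $S=s$ and $\chi=\chi_\sigma$, where $\sigma=s-\lfloor s\rfloor$. On $[0,s]$ this function takes values in $[0,\lfloor s\rfloor]$. Hence (9) gives $(N+s)\Delta_s(x_1\mid\mathbf o)\le\lfloor s\rfloor+2\varepsilon$. Remark 1 covers square matrices. □

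**Corollary 1.** *The inequality $\Delta_s(A\mid\mathbf o)\ge s/(N+s)$ holds for all emission matrices, datasets and events $A\ne\emptyset,\mathcal X$ if and only if $s$ is an integer.*

*Proof.* Combine Theorems 1 and 3. □

### 5.2 Comparing Two Strengths

**Theorem 4.** *Let $0<s'<s$. The inclusion*

$$\big[\underline P_{s'}(A\mid\mathbf o),\overline P_{s'}(A\mid\mathbf o)\big]\subseteq\big[\underline P_s(A\mid\mathbf o),\overline P_s(A\mid\mathbf o)\big]$$

*holds for all emission matrices, datasets and events if and only if $s-s'$ is an integer. The same is true if only square matrices are allowed.*

*Proof.* If $s-s'$ is an integer, apply Lemma 2 with $B=\mathcal X$ and $m=s-s'$. Since $\theta_{\mathcal X}=1$, each predictive probability of strength $s'$ is a convex combination of predictive probabilities of strength $s$.

Otherwise write $s-s'=m+\sigma$, with $m$ an integer and $0<\sigma<1$. Apply Theorem 2 with $S=s$ and $\chi(x)=\chi_\sigma(x-s')$. The supremum of $\chi(\alpha_2+\alpha_3)$ is 0 over $|\alpha|=s'$, and $m$ over $|\alpha|=s$. For the event $\{x_1\}$, (9) gives

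$$(N+s)\underline P_s\ge C+s-m-\varepsilon,\qquad(N+s')\underline P_{s'}\le C+s'+\varepsilon.$$

Subtracting and using $\underline P_{s'}\le p+\varepsilon$, we get

$$(N+s)(\underline P_s-\underline P_{s'})\ge\sigma-2\varepsilon-(s-s')(p+\varepsilon).$$

The right side is positive when $p$ and $\varepsilon$ are small, so the inclusion fails. Remark 1 again covers square matrices. □

**Remark 3.** One can enforce nesting by admitting all Dirichlet priors with $|\alpha|\le s$ (compare [3]). This does not restore the bound $s/(N+s)$. In the proof of Theorem 3, inequality (9) places $(N+s)P_\alpha(x_1\mid\mathbf o)$ within $\varepsilon$ of

$$C+s-\chi_\sigma(\alpha_2+\alpha_3)-(s-|\alpha|)\big(1-P_\alpha(x_1\mid\mathbf o)\big).$$

Its range over the enlarged set therefore has length at most $\lfloor s\rfloor+2\varepsilon+s(1-p+\varepsilon)$. Taking $p$ close to one shows that Theorem 3 holds for the enlarged model as well.

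### 5.3 Examples

**Example 2.** Let $s'<s<1$, and apply Theorem 2 with $S=s$, $\chi=\chi_s$ and $p=\frac12$. Since $\chi$ vanishes on $[0,s]$, the subtraction used above gives

$$(N+s)(\underline P_s-\overline P_{s'})\ge(s-s')(\tfrac12-\varepsilon)-2\varepsilon,$$

which is positive for small $\varepsilon$. The two IDMs then assign disjoint intervals to $x_1$ from the same data.

**Example 3.** Let $s<1$. The function $\chi(x)=-x$ on $[0,s]$ extends to one admissible in Theorem 2. At strength $s$, the quantity $(N+s)P_\alpha(x_1\mid\mathbf o)$ is then about $C+s$ when $\alpha_1$ is close to $s$, and about $C+2s$ when $\alpha_2$ is close to $s$. An observer who starts almost sure of $x_1$ ends up giving it less probability than one who starts almost sure of $x_2$.

### 5.4 Discussion

The strength $s$ is often described as a number of hidden observations [1, 9]. For integer $s$, Section 3 uses this description literally. The statement that $s$ hidden individuals fall outside $A$ splits into cases according to their categories, and each case corresponds to a limit of priors in the IDM.

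For non-integer $s$ there is no such splitting, because $(\theta_2+\theta_3)^s$ is not a positive mixture of terms $\theta_2^b\theta_3^{s-b}$. This is the classical fact that the binomial family admits only integer indices (see [5]). Perfect observations conceal the difference, since the prediction for $x_1$ then ignores how the prior is spread over the other categories. Theorem 2 shows that independent observation errors can expose it in full.

The effect does not require an unidentifiable model, since the matrices of Theorem 2 have rank $k$. By Lemma 1, it can occur with arbitrarily small error probabilities, or alternatively with data that fit the model exactly. Our construction does use very large alphabets and samples, and we give no bounds on their sizes. It establishes the exact worst case, but does not show that the effect is common.

## 6 Conclusions

We have determined how precise the IDM can become under imperfect observations: the sharp bound on the width of a predictive interval is $\lfloor s\rfloor/(N+s)$. Integer strengths are therefore exactly those for which degrading the observations never increases precision. Integer increments are exactly those for which a larger strength is always at least as cautious. This gives a new reason for the customary choices $s=1$ and $s=2$. Two questions remain.

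1. For a given non-integer $s$, how many categories are needed to get below $s/(N+s)$? By Theorem 1, two are not enough.

2. For a real function $g$ of the next ideal symbol, perfect observations give an interval of expectations of width $(\max g-\min g)\,s/(N+s)$. Theorem 1 treats indicator functions. For integer $s$, what is the sharp bound for general $g$?

## References

[1] J.-M. Bernard. An introduction to the imprecise Dirichlet model for multinomial data. *Int. J. Approx. Reasoning*, 39: 123–150, 2005.

[2] F. P. A. Coolen. On Bernoulli experiments with imprecise prior probabilities. *The Statistician*, 43: 155–167, 1994.

[3] G. de Cooman, J. De Bock, M. A. Diniz. Coherent predictive inference under exchangeability with imprecise probabilities. *J. Artif. Intell. Res.*, 52: 1–95, 2015.

[4] R. Gong, X.-L. Meng. Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox. *Statist. Sci.*, 36(2): 169–190, 2021.

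[5] B. Jørgensen. Exponential dispersion models. *J. R. Statist. Soc. B*, 49(2): 127–162, 1987.

[6] A. Piatti, M. Zaffalon, F. Trojani. Limits of learning from imperfect observations under prior ignorance: the case of the imprecise Dirichlet model, in: Proc. 4th Int. Symp. on Imprecise Probabilities and Their Applications (ISIPTA '05), Pittsburgh, 2005.

[7] A. Piatti, M. Zaffalon, F. Trojani, M. Hutter. Limits of learning about a categorical latent variable under prior near-ignorance. *Int. J. Approx. Reasoning*, 50(4): 597–611, 2009. arXiv:0904.4527.

[8] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, New York, 1987.

[9] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *J. R. Statist. Soc. B*, 58(1): 3–57, 1996.

[10] L. Wasserman, T. Seidenfeld. The dilation phenomenon in robust Bayesian inference. *J. Statist. Plann. Inference*, 40: 345–356, 1994.
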